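# The radius of stability of the Markov Cluster process

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Markov Cluster (*MCL*) process alternates expansion of a stochastic matrix, with an integer exponent $e\ge2$, and inflation, with a real exponent $r>1$. Its doubly idempotent equilibrium states encode clusterings. This report determines how far such a state can be perturbed before its clusters are lost.

Suppose that each column of the state has at most $k$ nonzero entries. For $e=r=2$, every perturbation that moves the columns by less than $\rho_k$ in total variation leads to quadratic convergence, with no cluster splitting or merging. Here $\rho_k$ is the root in $(0,1)$ of $(1-\rho)^3=k\rho(2-\rho)^2$. This radius is independent of the dimension and is best possible for every $k$. Overlap is allowed, though a node in several clusters may leave some of them. For other exponents the exact radius is found for $k=1$ and for all sufficiently large $k$. For perturbations confined to the support of the state, the radius has order $m^{-(r-1)/(er-1)}$, where $m\ge 2$ is the size of the largest attractor system.

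*Mathematics Subject Classification:* 15B51, 37C75, 60J10, 62H30.
*Keywords and Phrases:* Graph clustering, Markov matrix, inflation, basin of attraction, ergodicity coefficient.

## 1. Introduction

Van Dongen introduced the *MCL* process in [3], and supported it with a local convergence theory for the standard parameters $e=r=2$. The theory has three parts.

- Near an idempotent matrix of zeros and ones, convergence is quadratic (Theorem 5 of [3]). The estimate given there yields the radius $1/8$.
- Near a doubly idempotent matrix without overlap, the flow between clusters dies out quadratically. An idempotent limit, if there is one, therefore gives a refinement of the clustering (Theorem 7).
- If the perturbation affects only the diagonal blocks of the attractor systems, such a limit gives the same clustering (Theorem 8).

The last two parts specify no radius and do not establish that a limit exists. Whether the third extends to arbitrary perturbations is left open in [3].

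In this report I prove that extension, together with convergence to a limit, for all constant exponents $e\ge2$, $r>1$ and with overlap allowed. The main contribution is quantitative. For the standard parameters I find the largest radius that is valid for all states with at most $k$ nonzero entries per column. It is approximately $0.1705$, $0.1008$ and $0.0717$ for $k=1,2,3$, and is asymptotic to $1/(4k)$. For other exponents the same problem is solved when $k=1$ or $k$ is large.

The proofs show that merging and splitting take place on different scales. In the absence of overlap, an attractor system of size $m$ can be absorbed by another cluster after a perturbation of order $1/m$. Splitting it from within takes a perturbation of order $m^{-(r-1)/(er-1)}$, which is $m^{-1/3}$ for the standard parameters.

The closest later work is van Dongen's thesis [4] and his article [5]. They develop the spectral and structural properties of the iterands for diagonally symmetric input. The thesis also uses Hilbert's projective metric to study positive matrices near rank one. To my knowledge, neither gives a radius for general doubly idempotent states or excludes splitting under arbitrary perturbations. The appendix of [6] asserts that the process is a contraction on positive matrices. This conflicts with the distinct positive fixed points listed in [3], and it is not used here.

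The idea of following the mass outside the blocks and the distance to rank one separately comes from Lemmas 8–10 of [3]. I measure the latter by Dobrushin's coefficient [2].

Section 2 fixes terminology and Section 3 states the results. Section 4 treats the flow that leaves the support, and Section 5 gives a criterion for convergence. The criterion is verified for the standard parameters in Section 6 and for general parameters in Section 7. Section 8 contains the extremal examples, and the last section lists some questions.

## 2. Basic terminology

Stochastic matrices are column stochastic. Column $j$ of $A$ is written $A[j]$, and its restriction to a set of rows $E$ is written $A[E|j]$. For a vector $x$, I write $|x|$ for the $1$-norm, $\|x\|_p$ for the $p$-norm, and $x_+$ for the positive part. Distances are measured in total variation:
$$d(x,y)=\tfrac12|x-y|,\qquad d(A,B)=\max_j d(A[j],B[j]).$$
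Stochastic matrices satisfy $d(AB,A'B')\le d(A,A')+d(B,B')$.

If $x,y$ are nonnegative and $|x|\ge|y|>0$, then $x/|x|-y/|y|\le(x-y)/|x|$ entrywise. Hence any two nonzero nonnegative vectors satisfy
$$d\Big(\frac x{|x|},\frac y{|y|}\Big)\le\frac{\max\{|(x-y)_+|,\ |(y-x)_+|\}}{\max\{|x|,|y|\}}.\tag{2.1}$$
I also use Dobrushin's inequality [2]. If any two columns of a stochastic matrix $P$ are at distance at most $\delta$, then for probability vectors $x,y$,
$$d(Px,Py)\le\delta\,d(x,y).\tag{2.2}$$

**Definition 1** The **inflation** operator $\Gamma_r$ raises all entries to the power $r$ and then normalizes each column. Fix an integer $e\ge2$ and a real $r>1$. The ***MCL* process** with stochastic input $T$ is
$$T_0=T,\qquad T_{t+1}=\Gamma_r(T_t^{\,e}).$$
A sequence **converges with order $q$** if its distance to the limit is $O(\theta^{q^t})$ for some $\theta<1$. Order $2$ is called quadratic.

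In any fixed dimension $\Gamma_r$ is Lipschitz on probability vectors, being continuously differentiable. If $0\le\eta_t\to0$ and $\eta_{t+1}\le C\eta_t^q$ with $q>1$, then $\eta_t$ converges with order $q$, as is seen by considering $C^{1/(q-1)}\eta_t$.

The structure of idempotent stochastic matrices is classical; see [1] and Section 5 of [3]. A stochastic matrix is idempotent if and only if there are disjoint sets $E$, and probability vectors $v_E$ carried by $E$, such that every column is a convex combination of the $v_E$ and the columns indexed by $E$ equal $v_E$. Inflation preserves this form, with $\Gamma_rv_E$ in place of $v_E$. Thus *$\Gamma_r$ maps idempotent stochastic matrices to idempotent stochastic matrices*.

An idempotent stochastic matrix $M$ is **doubly idempotent** if each column $M[j]$ is uniform on its support $S_j$. The supports of the $v_E$ are then called the **attractor systems**, and their elements **attractors**. Each $S_j$ is a union of attractor systems, and $S_j=E$ when $j$ belongs to the system $E$. The **cluster** of $E$ is $\{j:E\subseteq S_j\}$. I call $\max_j|S_j|$ the **width** of $M$.

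**Definition 2** A stochastic matrix $T$ **retains** the doubly idempotent matrix $M$ if the process with input $T$ converges to a doubly idempotent matrix $L$ such that

i) $L_{ij}=0$ whenever $M_{ij}=0$;

ii) each attractor system of $M$ contains exactly one attractor system of $L$.

The **radius of stability** $R_k$ is the largest number such that $d(T,M)<R_k$ implies that $T$ retains $M$, for all $M$ of width at most $k$ in all dimensions.

If $T$ retains $M$, the clusters of $L$ and $M$ correspond one to one, and a node lying in a single cluster of $M$ stays in it. In particular, the two clusterings are identical if $M$ has no overlap. A node lying in several clusters stays in at least one of them and joins no other. By Lemma 7 of [3], no more can be asked for such a node.

**Definition 3** Fix $M$. The **leak** of a stochastic matrix $A$ and its **odds** are
$$\ell(A)=\max_j\sum_{i\notin S_j}A_{ij},\qquad o(A)=\frac{\ell(A)}{1-\ell(A)}.$$
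Suppose $\ell(A)<1$. For $j$ in an attractor system $E$, the **profile** $p_j(A)$ is the normalization of $A[E|j]$. The **spread** is
$$\delta_E(A)=\max_{j,j'\in E}d(p_j(A),p_{j'}(A)),\qquad\delta(A)=\max_E\delta_E(A).$$
The values of $\ell,o,\delta$ at $T_t$ are written $\ell_t,o_t,\delta_t$.

Profiles commute with inflation: $p_j(\Gamma_rA)=\Gamma_rp_j(A)$. By the definition of $\ell$ and by (2.1),
$$\ell(A)\le d(A,M),\qquad\delta(A)\le2d(A,M).\tag{2.3}$$

## 3. Stability of equilibrium states

Put
$$\varphi(x)=k^{r-1}\big((1+x)^e-1\big)^r.$$
The ratio $\varphi(x)/x$ increases strictly from $0$ to $\infty$, so $\varphi$ has a unique positive fixed point $\omega_k$. Define
$$\rho_k=\frac{\omega_k}{1+\omega_k},\qquad\gamma=\frac{r-1}{er-1}.$$
The number $g=(1+\omega_k)^e-1$ satisfies $k^{r-1}g^r=\omega_k<g$. Hence $g<1/k$, and
$$\rho_k<1/k,\qquad(1-\rho_k)^e>1/2.\tag{3.1}$$
Since $g/\omega_k\to e$ as $k\to\infty$, one has $\rho_k\sim e^{-r/(r-1)}/k$. (The letter $e$ always denotes the expansion exponent.)

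**Theorem 1** *Let $e=r=2$. For every $k\ge1$ the radius of stability $R_k$ equals $\rho_k$, the root in $(0,1)$ of $(1-\rho)^3=k\rho(2-\rho)^2$. Inside this radius the process converges quadratically.*

**Theorem 2** *For all $e\ge2$ and $r>1$ there is a constant $c=c(e,r)>0$ with the following property. Let $M$ be doubly idempotent, of width at most $k$, with attractor systems of size at most $m$. If the stochastic matrix $T$ satisfies*
$$\ell(T)<\rho_k,\qquad\ell(T)\le c\,m^{-e\gamma},\qquad\delta(T)\le c\,m^{-\gamma},$$
*then $T$ retains $M$, and the process converges with order $\min(e,r)$. For $m=1$ the first condition suffices.*

Note that $e\gamma<1$. So when $k$ is large and $m\le k$, the second condition follows from the first. The next theorem shows that the first condition cannot be relaxed, and that the third can be relaxed by at most a constant factor.

**Theorem 3** *Let $e\ge2$ and $r>1$.*

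a) *For each $k$ there are $M$ of width $k$ and $T$ with $d(T,M)=\ell(T)=\rho_k$ and $\delta(T)=0$ such that $T$ does not retain $M$.*

b) *Let $M$ have width $k$, at least two clusters, and no overlap. For each $f\in(\frac1{k+1},1)$ some $T$ with $d(T,M)=f$ does not retain $M$.*

c) *Let $M$ have an attractor system of size $m\ge2$. Some $T$ with $d(T,M)\le4m^{-\gamma}$, differing from $M$ only in the diagonal block of that system, does not retain $M$.*

d) *The order $\min(e,r)$ in Theorem 2 cannot be increased.*

Perturbations confined to the support of $M$, which include those of Theorem 8 in [3], have no leak. Suppose that the largest attractor system of $M$ has size $m\ge2$. By Theorem 2, (2.3) and Theorem 3c, the radius for such perturbations lies between $\frac c2m^{-\gamma}$ and $4m^{-\gamma}$.

**Corollary 1** *For all $e\ge2$, $r>1$ and $k\ge1$ the radius $R_k$ is positive. It equals $\rho_k$ for $k=1$ and for all $k\ge k_0(e,r)$.*

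**Proof** Theorem 2, (2.3) and Theorem 3a give $R_1=\rho_1$ and $\min(\rho_k,\frac c2k^{-e\gamma})\le R_k\le\rho_k$. By (3.1) the minimum is $\rho_k$ for large $k$. ∎

**Corollary 2** *If an MCL process has an idempotent accumulation point, it converges with order $\min(e,r)$ to a doubly idempotent matrix. The inputs for which this happens form an open subset of the stochastic matrices.*

**Proof** Let $P$ be the accumulation point. The process with input $P$ consists of the idempotent matrices $\Gamma_{r^t}P$, which converge to a doubly idempotent matrix $M$. Theorem 2 applies on an open neighbourhood of $M$. By continuity some iterand of the given process lies in this neighbourhood, and so does the same iterand for all nearby inputs. ∎

## 4. Flow leaving the support

In Sections 4–7 the matrix $M$ is doubly idempotent of width at most $k$.

**Lemma 1** *If $\ell_0<\rho_k$, then $\ell_t$ is nonincreasing and tends to zero, and $\ell_{t+1}\le C\ell_t^r$ for a constant $C$.*

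**Proof** If $i\in S_j$ then $S_i\subseteq S_j$. Counting only the paths from $j$ whose steps all land in $S_j$ gives $1-\ell(A^e)\ge(1-\ell(A))^e$. Equivalently, $o(A^e)\le(1+o(A))^e-1$.

For a nonnegative vector $x$ and a set $S$ of at most $k$ indices,
$$\sum_{i\notin S}x_i^r\le\Big(\sum_{i\notin S}x_i\Big)^r,\qquad\sum_{i\in S}x_i^r\ge k^{1-r}\Big(\sum_{i\in S}x_i\Big)^r.$$
Thus $o(\Gamma_rA)\le k^{r-1}o(A)^r$, and so $o_{t+1}\le\varphi(o_t)$. If $o_0=0$ there is nothing more to prove. Otherwise induction gives $o_{t+1}\le(\varphi(o_0)/o_0)\,o_t$, and the factor is less than one. The last claim holds because $\varphi(x)=O(x^r)$ on $[0,\omega_k]$. ∎

Leaked flow may return to an attractor system and disturb its profiles. The following bound allows for this.

**Lemma 2** *Let $\ell=\ell(A)<1$, let $E$ be an attractor system, and let $P$ be the $E\times E$ matrix with columns $p_j(A)$. Then $p_j(A^e)\ge(1-\ell)^eP^e[j]$ entrywise for $j\in E$, and*
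$$\delta_E(A^e)\le\delta_E(A)^e+e\ell.$$

**Proof** The diagonal block of $A$ on $E$ dominates $(1-\ell)P$, and $p_j(A^e)\ge A^e[E|j]$. This proves the first claim. Each $p_j(A^e)$ is therefore $(1-\ell)^eP^e[j]$ plus a nonnegative vector of mass $1-(1-\ell)^e\le e\ell$. By (2.2), any two columns of $P^e$ are at distance at most $\delta_E(A)^e$. ∎

## 5. Convergence to a limit

**Lemma 3** *If $\ell_0<\rho_k$ and $\delta_t\to0$, then $T$ retains $M$, and the process converges with order $q=\min(e,r)$.*

The proof reduces the process to the following one-dimensional statement.

**Lemma 4** *Let $1<q\le r$, $0<\theta<1$, $C>0$ and $\varepsilon_t=C\theta^{q^t}$. If $s_t\in[0,1]$ and $|s_{t+1}-s_t^r|\le\varepsilon_t$, then $s_t$ converges with order $q$ to $0$ or to $1$.*

**Proof** Put $\mu=1-2^{1-r}$. By concavity, $s-s^r\ge\mu\min(s,1-s)$ on $[0,1]$. If $1-s_t\le2\varepsilon_t/\mu$ for all large $t$, the claim holds with limit $1$.

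Otherwise choose $t$ with $1-s_t>2\varepsilon_t/\mu$ and $\varepsilon_t\le\mu/2$. If $s_t>1/2$, then
$$1-s_{t+1}\ge(1+\mu)(1-s_t)-\varepsilon_t\ge(1+\mu/2)(1-s_t),$$
and both conditions hold again at $t+1$. So the sequence eventually enters $[0,1/2]$. From then on $s_{t+1}\le(1-\mu)s_t+\varepsilon_t\le1/2$, whence $s_t\to0$. Finally, $\eta_t=\max(s_t,\varepsilon_t^{1/q})$ tends to zero and satisfies $\eta_{t+1}=O(\eta_t^q)$. ∎

**Proof of Lemma 3** Constants in this proof may depend on the dimension. Lemma 2 and the Lipschitz property of $\Gamma_r$ give $\delta_{t+1}=O(\delta_t^e+\ell_t)$. Together with Lemma 1, this shows that $\eta_t=\max(\delta_t,\ell_t^{1/q})$ tends to zero and satisfies $\eta_{t+1}=O(\eta_t^q)$. Hence $\zeta_t=\delta_t+\ell_t$ tends to zero with order $q$.

Next I show that $T_t^{\,e}$ is close to an idempotent matrix. For each attractor system $E$ choose one of the profiles of $T_t$ on $E$, and call it $v_E$. The columns of $T_t$ indexed by $E$ lie within $\zeta_t$ of $v_E$. So $T_t$ maps every probability vector carried by $E$ to within $\zeta_t$ of $v_E$.

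An arbitrary column $T_t[j]$ lies within $\ell_t$ of a convex combination $\sum_{E\subseteq S_j}\alpha_{Ej}x_{Ej}$, where $x_{Ej}$ is a probability vector carried by $E$. Define $Q[j]=\sum_{E\subseteq S_j}\alpha_{Ej}v_E$. Then $Q$ is idempotent, $d(T_t^2,Q)\le2\zeta_t$, and $d(T_tQ,Q)\le\zeta_t$. Induction on the exponent gives $d(T_t^{\,e},Q)\le e\zeta_t$.

It follows that $T_{t+1}$ is within $O(\zeta_t)$ of the idempotent matrix $\Gamma_rQ$. Consequently $d(T_{t+1}^{\,e},T_{t+1})=O(\zeta_t)$, and
$$d(T_{t+2},\Gamma_rT_{t+1})=O(\zeta_t).$$
Now divide each column of each iterand by its largest entry. This is a Lipschitz map on probability vectors, and it turns $\Gamma_r$ into the entrywise map $s\mapsto s^r$. By Lemma 4, each rescaled entry converges with order $q$ to $0$ or $1$. Thus $T_t$ converges with order $q$ to a matrix $L$ whose columns are uniform on their supports.

The matrix $L$ is a limit of idempotent matrices, so it is doubly idempotent. Since $\ell(L)=0$, condition i) of Definition 2 holds. Since also $\delta(L)=0$, the columns of $L$ indexed by $E$ all equal the uniform vector on one set $E'\subseteq E$. This is the only attractor system of $L$ in $E$. ∎

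## 6. The standard parameters

In this section $e=r=2$. By Lemma 3 and Theorem 3a, Theorem 1 follows once it is shown that $d(T,M)<\rho_k$ implies $\delta_t\to0$. Close to the radius the leak can remain large for arbitrarily many steps, so explicit constants are needed.

**Lemma 5** *On probability vectors with at most $k$ coordinates, $d(\Gamma_2x,\Gamma_2y)\le\Lambda\,d(x,y)$, where $\Lambda=1+\sqrt k$.*

**Proof** Write $\mathbf 1_a$ for a coordinate vector. A vector with sum zero and $1$-norm two is a convex combination of vectors $\mathbf 1_a-\mathbf 1_b$, so it suffices to bound the derivative in these directions. One may assume $x_a\ge x_b$. The derivative of $\Gamma_2$ at $x$ in this direction is
$$\frac2{\|x\|_2^2}\Big(x_a\mathbf 1_a-\big(x_b\mathbf 1_b+(x_a-x_b)\Gamma_2x\big)\Big).$$
The expression in the outer parentheses is a difference of two nonnegative vectors of mass $x_a$. The Lipschitz constant is thus at most the supremum of $2x_a/\|x\|_2^2$. Finally,
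$$2x_a=2x_a^2+\sum_{i\ne a}2x_ax_i\le\Big(2+\frac{k-1}\Lambda\Big)x_a^2+\Lambda\sum_{i\ne a}x_i^2=\Lambda\|x\|_2^2.\qquad∎$$

Flow that leaks to another attractor system must leak a second time in order to return. Flow that leaks to a non-attractor can return at once, but this part of the leak decays fast. Let $\nu(A)$ be the largest mass that a column of $A$ places on the non-attractors of $M$. Clearly $\nu(A)\le\ell(A)$.

**Lemma 6** *Let $\ell(A)<\rho_k$, and write $\ell,o,\nu,\delta$ for the values at $A$. Then*
$$\nu(\Gamma_2(A^2))\le k(1+o)^4\nu^2,\qquad\delta(A^2)\le(1+o)\delta^2+(1+o)^2\nu+o^2.$$

**Proof** Note that $1+o=1/(1-\ell)$. A column of $A^2$ has mass at most $\nu$ on the non-attractors, and the sum of the squares of its entries is at least $(1-\ell)^4/k$. This gives the first inequality.

Let $j$ lie in the attractor system $E$, and put $s_i=|A[E|i]|\in[1-\ell,1]$ for $i\in E$. Then
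$$A^2[E|j]=\sum_{i\in E}A_{ij}s_i\,p_i(A)+z_j,\qquad z_j\ge0,\quad|z_j|\le\nu+\ell^2.$$
Here $\nu$ bounds the paths through non-attractors, and $\ell^2$ those through other attractor systems. The whole vector has mass at least $(1-\ell)^2$.

Put $\varepsilon=(\nu+\ell^2)/(1-\ell)^2$. One may assume $\varepsilon<1$. Let $P$ be as in Lemma 2, and let $w_j$ be the normalization of the vector $(s_iP_{ij})_{i\in E}$. Then $p_j(A^2)$ is $(1-\varepsilon)Pw_j$ plus a nonnegative vector of mass $\varepsilon$. By (2.1), $d(w_j,w_{j'})\le\delta/(1-\ell)$. Now (2.2) gives $\delta_E(A^2)\le\delta^2/(1-\ell)+\varepsilon$. ∎

A better estimate holds in the first step, when the columns of the non-attractors are also known to be close to those of $M$.

**Lemma 7** *If $f=d(T,M)<1$, then $\delta(T^2)\le6f^2/(1-f)^2$.*

**Proof** Put $\Delta=T-M$. Let $u$ be uniform on an attractor system $E$, and let $j\in E$. Then
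$$T^2[j]=Tu+M\Delta[j]+\Delta\,\Delta[j].$$
The rows of $M$ indexed by $E$ are equal, so $M\Delta[j]$ agrees on $E$ with $\beta_ju$ for some scalar $\beta_j$. The number $1+\beta_j$ is the mass of $MT[j]$ on $E$, whence $-f\le\beta_j\le0$. Substituting $u=Tu-\Delta u$ shows that, on $E$,
$$T^2[j]=(1+\beta_j)Tu+\Delta\big(\Delta[j]-\beta_ju\big).$$
Before restriction to $E$, the last term has sum zero and $1$-norm at most $2f\cdot3f$. Its positive and negative parts therefore have mass at most $3f^2$. By (2.1), $p_j(T^2)$ is within $3f^2/(1-f)^2$ of the normalized restriction of $Tu$ to $E$, which does not depend on $j$. ∎

**Proof of Theorem 1** Let $d(T,M)<\rho_k$. For $k=1$ the spread is zero, so let $k\ge2$. The number $\omega=\omega_k$ satisfies $k\omega(2+\omega)^2=1$, which is the equation in the theorem. Hence
$$k\omega<\tfrac14,\qquad\omega<0.113,\qquad(1+\omega)^2<1.24,\qquad\Lambda^2<2.92k,\qquad\Lambda^2\omega^2<0.083.$$
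By Lemma 1, $o_t<\omega$ and $o_t\to0$. Put $n_t=k\nu(T_t)$ and $y_t=\Lambda\delta_t$. Lemmas 5 and 6 give
$$n_{t+1}\le1.54\,n_t^2,\qquad y_{t+1}\le1.113\,y_t^2+3.63\,n_t+\Lambda^2o_t^2.\tag{6.1}$$

Lemma 6 and $\nu(T)\le\ell_0$ also give $n_1\le(ko_0)^2(1+o_0)^2<0.078$. So $n_t<0.01$ for $t\ge2$, and $n_t\to0$. Lemmas 5 and 7 give $y_1\le6\Lambda^2\omega^2<0.5$. Therefore
$$y_2<1.113\cdot0.25+3.63\cdot0.078+0.083<0.65.$$
If $t\ge2$ and $y_t<0.65$, then
$$y_{t+1}<1.113\cdot0.65^2+0.0363+0.083<0.65.$$
Thus (6.1) yields $y_{t+1}\le0.73\,y_t+3.63\,n_t+\Lambda^2o_t^2$ for all $t\ge2$. The last two terms tend to zero, so $y_t\to0$, as required. ∎

## 7. General parameters

The Lipschitz constant of inflation is too crude to give the exponent $\gamma$. For the standard parameters, Lemma 5 gives only a spread of order $m^{-1/2}$ instead of $m^{-1/3}$. The gain comes from the following observation. If inflation amplifies a difference because the profiles share a large entry, it also concentrates the profiles, and this reduces the next amplification. I record both effects by dividing a difference in the $1$-norm by the $r$-norm of a profile.

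**Proof of Theorem 2** By Lemma 3 it suffices to show that $\delta_E(T_t)\to0$ for each attractor system $E$. This is trivial if $m=1$. Below, $K$ denotes constants depending only on $e$ and $r$. Put
$$\sigma=m^{-\gamma/r},\qquad\kappa=\sigma^{er-1}=m^{-(r-1)/r},\qquad\text{so that}\quad\sigma\kappa=m^{-e\gamma}.$$
Every probability vector on $E$ has $r$-norm at least $\kappa$.

Fix a node $*\in E$. At time $t$ write $x_j=p_j(T_t^{\,e})$ and $\xi_j=x_j/\|x_*\|_r$ for $j\in E$, and define
$$a_t=\max_{j\in E}|\xi_j-\xi_*|,\qquad b_t=a_t/\sigma,\qquad h=\|\xi_*\|_\infty\le1.$$
I claim that
$$b_{t+1}\le K\big(b_t^{\,e}+b_t^{\,er}+m^{e\gamma}\ell_{t+1}\big).\tag{7.1}$$

Write $a=a_t$, $D=\delta_E(T_{t+1})$ and $Y=\|p_*(T_{t+1}^{\,e})\|_r\ge\kappa$. All entries of the $\xi_j$ are at most $h+a$, so
$$\sum_i|\xi_j(i)^r-\xi_*(i)^r|\le ra(h+a)^{r-1}.$$
Also $\sum_i\xi_*(i)^r=1$, and $p_j(T_{t+1})=\Gamma_r\xi_j$. Hence (2.1) and Lemma 2 give
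$$D\le2ra(h+a)^{r-1},\qquad a_{t+1}\le\frac{2(D^e+e\ell_{t+1})}Y.\tag{7.2}$$
Since $\ell_{t+1}/Y\le\sigma m^{e\gamma}\ell_{t+1}$, it remains to estimate $D^e/Y$.

Suppose first that $h<2a$. Then $D\le Ka^r$, and
$$D^e/Y\le Ka^{er}/\kappa=K\sigma b_t^{\,er}.$$

Suppose next that $h\ge2a$. Then $D\le Kah^{r-1}$. Choose $i$ with $\xi_*(i)=h$. For every $j\in E$ one has $\xi_j(i)\ge h/2$ and $\|\xi_j\|_r\le1+a\le3/2$. So entry $i$ of every profile $p_j(T_{t+1})$ is at least $(h/3)^r$. The first part of Lemma 2 and (3.1) now give $Y\ge\frac12(h/3)^r$.

Take a weighted geometric mean of this bound and $Y\ge\kappa$, giving the latter the weight $\tau=(e-1)/(er-1)$. This yields
$$Y\ge K^{-1}h^{r(1-\tau)}\sigma^{e-1}\ge K^{-1}h^{e(r-1)}\sigma^{e-1},$$
because $h\le1$ and $r(1-\tau)=e(r-1)\frac r{er-1}\le e(r-1)$. The powers of $h$ cancel in $D^e/Y$, leaving
$$D^e/Y\le Ka^e/\sigma^{e-1}=K\sigma b_t^{\,e}.$$
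This proves (7.1).

Fix $K\ge1$ for which (7.1) holds, and put $\varepsilon=1/(4K)$. Choose $c>0$ with $2(c^e+ec)\le\varepsilon$ and $Kc\le\varepsilon/2$. By Lemma 2 and the hypotheses,
$$b_0\le2m^{e\gamma}(\delta_0^e+e\ell_0)\le\varepsilon.$$
If $b_t\le\varepsilon$, then (7.1) and Lemma 1 give
$$b_{t+1}\le b_t/2+Km^{e\gamma}\ell_{t+1}\le\varepsilon.$$
This inequality therefore holds for all $t$. Since $\ell_t\to0$, it follows that $b_t\to0$. By (7.2), $\delta_E(T_t)\to0$. ∎

## 8. Merging and splitting

This section proves Theorem 3.

**Merging.** Let $M$ have no overlap, and let $u$ be uniform on an attractor system $E$ of size $k$. Let $b$ belong to another attractor system $E'$. Form $T$ by replacing each column of $M$ indexed by $E$ with $(1-f)u+f\mathbf 1_b$. Then $d(T,M)=\ell(T)=f$ and $\delta(T)=0$. Throughout the process these columns remain equal to one another, constant on $E$, and carried by $E\cup E'$. No flow leaves $E'$.

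For part a), take the node set $E\cup\{b\}$, with $E'=\{b\}$. The estimates for expansion and inflation in Lemma 1 are then equalities, so $o_{t+1}=\varphi(o_t)$. For $f=\rho_k$ the leak is constant, and $T$ does not retain $M$. For $f>\rho_k$ the leak tends to one, and the two clusters merge.

For part b), take a largest attractor system $E$, and let $s$ be the mass on $E$ of a column of $T_t$ indexed by $E$. For $i,j\in E$,
$$(T_t^{\,e})_{ij}=s^{e-1}(T_t)_{ij},\qquad(T_t^{\,e})_{bj}\ge s^{e-1}(T_t)_{bj}.$$
So the ratio $(T_t)_{bj}/(T_t)_{ij}$ is replaced in each step by at least its $r$-th power. It starts at $kf/(1-f)>1$. Hence the diagonal block on $E$ tends to zero, and $T$ does not retain $M$.

**Splitting.** Replace the diagonal block of an attractor system of size $m$ by
$$B_\lambda=(1-\lambda)J/m+\lambda I,$$
where $J$ is the all-one matrix. Small matrices of this form occur as unstable equilibrium states in Section 7 of [3]. The perturbation has size at most $\lambda$ and spread $\lambda$, and the block evolves independently of the rest of the matrix.

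One has $B_\lambda^e=B_{\lambda^e}$. Comparing diagonal and off-diagonal entries shows, for $\lambda<1$, that $\Gamma_r(B_\lambda^e)=B_{\lambda'}$, where
$$1+\frac{m\lambda'}{1-\lambda'}=\Big(1+\frac{m\lambda^e}{1-\lambda^e}\Big)^r\ge1+m^r\lambda^{er}.\tag{8.1}$$
The map $\lambda\mapsto\lambda'$ is increasing. If $\lambda=2m^{-\gamma}$ is at most $1/2$, then
$$\frac{\lambda'}{1-\lambda'}\ge2^{er-1}\lambda\ge\frac\lambda{1-\lambda}.$$
So the spread never falls below $\lambda$, whereas it would tend to zero if $M$ were retained. If $2m^{-\gamma}>1/2$, use the fixed block $B_1=I$ instead. This proves part c).

**The order.** In the example of part a) with small $f>0$, one has $o_{t+1}\ge o_t^r$, so the order is at most $r$. For $B_\lambda$ with small $\lambda>0$, equation (8.1) gives $\lambda'\ge\lambda^e$, so the order is at most $e$. This proves part d). ∎

**Remark** Some restriction on $k$ in Corollary 1 is necessary. For $m=e=2$, equation (8.1) reads $\lambda'=\tanh(r\operatorname{artanh}\lambda^2)$. If $r\ge3$ and $\lambda=2/r$, then $\lambda'\ge\tanh2\lambda\ge\lambda$. Thus $R_k\le1/r$ for all $k\ge2$. On the other hand, $\rho_k$ is nondecreasing in $r$, because $\varphi(\omega_k)=(kg)^r/k$ with $kg<1$. So $R_k<\rho_k$ when $e=2$, $k\ge2$ is fixed, and $r$ is large.

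## 9. Conclusions and further research

Every doubly idempotent state has a neighbourhood in which the *MCL* process converges and clusters neither split nor merge. The size of this neighbourhood is bounded below in terms of the width and the exponents alone.

For the standard parameters, in exact arithmetic and without pruning, Theorem 1 gives a stopping rule. Once an iterand is at distance less than $\rho_k$ from an overlap-free state of width $k$, the final clustering is the clustering of that state. Every run converging to such a state eventually passes this test, and no larger tolerance is valid for all states of width $k$. The results say nothing about runs that stay away from the idempotent matrices.

**Questions**

- For which triples $(e,r,k)$ is $R_k=\rho_k$, and what is $R_k$ in the other cases?
- For perturbations within the support, does the radius multiplied by $m^\gamma$ have a limit as $m\to\infty$?
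- How does column pruning change the radius of stability?
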